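# On the Limits of Position Bias in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of position bias mostly describe attention rollout, networks at initialization, or simplified dynamics. They leave open which biases training can create. We determine, over all weights, how strongly a transformer can depend on a given position of an i.i.d. context. Consider causal $L$-layer transformers of any width, with softmax attention, residual connections, normalization and MLPs. Suppose that their scores, Lipschitz constants and number of heads are at most $K\ge\operatorname{polylog}N$. Then the largest possible influence of position $j$ out of $N$ is of order $\min\{1,K^{\Theta(L)}\rho_j\}$, where

$$\rho_j=\frac1j+\theta+\min\Big\{m,\frac1{N-j}\Big\}.$$

Here $\theta$ is the highest rotary frequency and $m$ is the largest slope of the decay mask. The causal mask alone therefore gives a decreasing envelope, a decay mask makes it U-shaped, and fast rotations flatten it. Reading the token at position $j$ takes $\Theta(1+\log_+(1/\rho_j)/\log K)$ layers. In particular, a causal mask cannot imitate positional encodings at constant depth unless $K$ grows polynomially with the context length. The bounds are polynomial in the score range, so they cover attention sharp enough to select a single token.

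## 1 Introduction

Transformers treat the positions of their input unequally. For example, language models use information at the two ends of a long prompt more reliably than information in its middle (Liu et al., 2024). Such a *position bias* may be a habit that better training would remove, or it may be a constraint of the architecture. The two cases call for different remedies.

Wu et al. (2025) gave a graph-theoretic account of how masks and positional encodings (PEs) shape attention rollout. They also reported an experiment that goes beyond this account. They trained small models on data in which the answer always sits at prescribed positions. With rotary or sinusoidal PEs, the models learned to favor the first, middle or last position as required. With the causal mask alone, they learned to favor only the first. Wu et al. concluded that the mask does not simulate a PE, although Kazemnejad et al. (2023) had constructed weights with which it does. Reconciling these findings requires a statement about all weights:

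> *Given a mask and a positional encoding, which positions can a transformer single out, and at what cost?*

We answer this question for the causal mask combined with decay masks and rotary positional encoding (RoPE). Our measure is the change in the network's output when one token is redrawn.

*Table 1: Reported behavior and the corresponding results.*

| Reported behavior | Result |
|---|---|
| Without a PE, a bias toward the first position is learned, but not toward the middle or last (Wu et al., 2025) | Theorem 4.1, Corollary 4.4 |
| With RoPE, a bias toward any of these positions is learned (Wu et al., 2025) | Theorem 4.3 |
| The two ends of a prompt behave differently from its middle (Liu et al., 2024) | Theorems 4.2, 4.3 and 4.5 |

**The contributions are the following.**

- We bound the influence of every position under the causal, prefix and sliding-window masks. The bounds hold for all weights and every width, and they allow sharp attention.
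- We determine the influence envelope of the causal mask with relative PEs. The mask, RoPE and the decay mask each contribute one term to $\rho_j$. Explicit transformers attain the envelope, up to the constant in the exponent of $K^{\Theta(L)}$.
- We obtain the depth needed to read a given position, up to a constant factor. It grows with $\log j$ without a PE, and with $\log\min\{j,N-j\}$ under a decay mask.
- We show that, in the absence of fast rotations, a needle-retrieval accuracy curve can be steep only near the two ends of the prompt.

## 2 Related Work

**Theories of position bias.** Wu et al. (2025) prove that causal attention rollout concentrates on the first token as depth grows. Herasimchyk et al. (2026) add residual mixing and obtain profiles that are often U-shaped. Chowdhury (2026) derives such a profile for a uniform-attention model of initialization, and Duerinckx et al. (2026) derive one from a kinetic model. Huan and Yuan (2026) give conditional mechanisms based on adjoint sensitivities. These works compute or explain the bias of particular dynamics. We determine the largest influence that any weights can give to each position.

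**Position without positional encodings.** The construction of Kazemnejad et al. (2023) recovers a position from the share of attention received by the start token. A related mechanism has been found in trained models (arXiv:2612.41896). Our first construction uses the same signal. Our upper bounds show that every other mechanism also needs large amplification to resolve late positions.

**Sensitivity of transformers.** Hahn (2020) bounds the effect of one token on a fixed softmax transformer by $O(1/N)$, and Hahn and Rofin (2024) refine this analysis. Their constants are exponential in the score range of some or all layers. Selecting one of $N$ tokens takes scores of order $\log N$, and such constants are then polynomial in $N$.

To handle this regime we use random restrictions, which are classical for constant-depth circuits (Håstad, 1986; Linial et al., 1993; Boppana, 1997). Restrictions and circuit simulations have been applied to hard attention by Hahn (2020) and Hao et al. (2022). We also borrow the idea of studying a function through the probability that a randomized algorithm reads each bit (Schramm and Steif, 2010). Circuit bounds control the total influence but not its location, since a small circuit can read any one position. Locating the influence is the subject of this paper.

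## 3 Problem Setup

**Notation.** The input has $N\ge10$ tokens. The Euclidean unit ball of $\mathbb R^d$ is $\mathbb B$, and the width $d$ is arbitrary. Logarithms are natural, $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and $1/0=\infty$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.1 Masked Attention

A mask is a directed graph, described by the set $\mathcal N_i$ of tokens that token $i$ sees.

- The *causal mask* has $\mathcal N_i=\{1,\dots,i\}$.
- The *prefix mask* of length $P<N$ has $\mathcal N_i=\{1,\dots,\max\{i,P\}\}$.
- The *sliding-window mask* of reach $W\ge1$ has $\mathcal N_i=\{\max\{1,i-W\},\dots,i\}$.

Given states $h_i\in\mathbb B$, an attention head computes

$$s_{ik}=S(h_i,h_k,i-k)-\varphi(i-k),\qquad Z_i=\sum_{k\in\mathcal N_i}e^{s_{ik}},\qquad A_{ik}=\frac{e^{s_{ik}}}{Z_i},\qquad o_i=\sum_{k\in\mathcal N_i}A_{ik}h_k .$$

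The functions $S$ and $\varphi$ may differ between heads and between layers.

### 3.2 Layer Update

The initial state $h_i^0\in\mathbb B$ is an arbitrary embedding of the token $x_i$, the same at every position. A layer with $H$ heads computes

$$h_i^{t+1}=F^t(h_i^t,o_{i,1},\dots,o_{i,H}),\qquad F^t:\mathbb B^{H+1}\to\mathbb B .$$

The map $F^t$ contains the value and output projections, the residual connection, the normalization and the MLP. The output is $f(X)=h_N^L$, where $X=(x_1,\dots,x_N)$ and $L\ge1$.

### 3.3 Relative Positional Encoding

**Decay mask.** The penalty $\varphi$ is concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(1)\le m$. This includes ALiBi with slopes at most $m$ (Press et al., 2022) and logarithmic penalties (Chi et al., 2022).

**RoPE.** With $K$ as in Section 4 and $\theta\in[0,1]$, we require

$$|S(h,h',r+1)-S(h,h',r)|\le K\theta\qquad\text{for all integers }r\ge0.$$

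This includes RoPE with frequencies at most $\theta$ (Su et al., 2024).

*No PE* means that $S$ ignores its third argument and that the penalty is absent, so $\theta=m=0$. We consider PEs only with the causal mask.

## 4 Main Results

Fix a start token $x_1$ and a query $x_N$. Draw $x_2,\dots,x_{N-1}$ independently from any distribution $\mu$. For $2\le j\le N-1$, let $X^{(j)}$ be $X$ with $x_j$ redrawn. The *influence* of position $j$ is

$$I_j=\mathbb E\,\|f(X)-f(X^{(j)})\| .$$

Since the context is i.i.d., any dependence of $I_j$ on $j$ comes from the model. Some assumption on the data is necessary, because otherwise the tokens could spell out their own positions.

We make two assumptions, with a parameter $K\ge\max\{H,\log N\}$.

- **A1.** Every score function satisfies $|S|\le K$ and is $K$-Lipschitz in each of its two states.
- **A2.** Every $F^t$ is $K$-Lipschitz in each argument.

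A standard transformer fits this form once its states are rescaled and each state stores its own normalized copy. Then $K$ is polynomial in $H$, $L$, $\log N$, the weight and activation norms, and the Lipschitz constant of the normalization. The weights may depend on $N$, $j$ and $\mu$.

### 4.1 Attention Masks

**Theorem 4.1.** *Under A1–A2 and with no PE, $I_j\le K^{CL}/R_j$, where*

$$R_j=\begin{cases} j&\text{for the causal mask},\\ P&\text{for the prefix mask and }j\le P,\\ j-P&\text{for the prefix mask and }j>P,\\ 1+\operatorname{dist}\big(j,\{1,N\}+W\mathbb Z\big)&\text{for the sliding-window mask}.\end{cases}$$

A position can thus be singled out only near a landmark of the mask. The only landmark of the causal mask is the first token, which is its center node in the terminology of Wu et al. (2025).

**The end of the prompt is not a landmark.** Under the causal mask, the token just before the query has influence at most $K^{CL}/N$. Residual connections, normalization and content-dependent attention do not change this.

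### 4.2 Relative PEs: The Full Envelope

Recall that $\rho_j=1/j+\theta+\min\{m,1/(N-j)\}$.

**Theorem 4.2.** *Under A1–A2 and the causal mask, $I_j\le K^{CL}\rho_j$ for every $\mu$ and every $2\le j\le N-1$.*

For the converse, let $\mu_0$ be the law of a token made of a uniform label $y\in\{\pm1\}$ and an independent uniform key in $[0,1]$. The start token and the query are two special symbols. Given a $K$-Lipschitz readout $\psi:\mathbb B\to[0,1]$, the model predicts the label $+1$ with probability $\psi(f(X))$. It *reads position $j$* if this prediction equals $y_j$ with probability at least $0.9$.

**Theorem 4.3.** *Let $K\ge(\log N)^C$ and $L\ge4$. For all $\theta$, $m$ and $j$, there is a causal transformer satisfying A1–A2 for which, under $\mu_0$,*

$$I_j\ge c\min\{1,K^{cL}\rho_j\}.$$

*It uses dot-product scores, rotary frequencies at most $\theta$ and linear decay slopes at most $m$. If $K^{cL}\rho_j\ge1$, it reads position $j$.*

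**Corollary 4.4.** *For $K\ge(\log N)^C$, the least depth at which a causal transformer satisfying A1–A2 reads position $j$ is*

$$\Theta\Big(1+\frac{\log_+(1/\rho_j)}{\log K}\Big).$$

The main cases are as follows.

| Encoding | Order of $1/\rho_j$ | Hardest positions |
|---|---|---|
| No PE | $j$ | middle and end |
| Decay mask with $m=\Theta(1)$ | $\min\{j,N-j\}$ | middle |
| RoPE with frequencies up to $\theta$ | $\min\{j,1/\theta\}$ | those beyond $1/\theta$ |

**Can the causal mask simulate a PE?** Reading the previous token takes constant depth with a decay mask or with fast rotations. With no PE it requires $K^{CL}\ge N$. The simulation of Kazemnejad et al. (2023) and the failure observed by Wu et al. (2025) are therefore compatible. At constant depth, every simulation needs $K=N^{\Omega(1)}$. With polylogarithmic $K$, it needs $\Omega(\log N/\log\log N)$ layers.

**A U-shape that training cannot remove.** Under a decay mask with $m=\Theta(1)$ and polylogarithmic $K$, constant depth suffices to read either end of the context. Reading its middle takes $\Theta(\log N/\log\log N)$ layers. Neither extra width nor another concave decay schedule lowers this cost.

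**Slow and fast rotations.** Wu et al. (2025) analyze RoPE in a regime where $(N-1)\theta\le\pi$. There $\rho_j=\Theta(1/j)$, as with no PE. The ability to favor an arbitrary single position comes from the fast frequencies.

### 4.3 Retrieval Curves

Influence measures access by position. A model can also find a token by its content. Place a fixed needle token at position $j$, keep the other context tokens i.i.d., and set $\operatorname{acc}(j)=\mathbb E\,\psi(f(X))$ for a $K$-Lipschitz $\psi:\mathbb B\to[0,1]$. For instance, $\psi$ can be the probability assigned to the correct answer.

**Theorem 4.5.** *Under A1–A2 and the causal mask, for $2\le j\le N-2$,*

$$|\operatorname{acc}(j+1)-\operatorname{acc}(j)|\le K^{CL}\Big(\frac1j+\frac1{N-j}+\theta\Big).$$

### 4.4 Outline of the Proofs

We generate the context from random bits. Some bits choose the contents of tokens. Others insert or delete blocks of tokens, and so decide which token lands at position $j$.

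Appendix A shows that, once most bits are fixed, a short randomized query algorithm reads each remaining bit with probability essentially at least its effect on the output. Such an algorithm sees too few insertion bits to know which token is at position $j$. This gives the bound in terms of the distance to both ends (Appendix B).

Removing the right end as a landmark needs a second idea. In a causal model, appending tokens never changes earlier keys. We deduce that the attention of a fixed query has small total variation as the context grows. One query algorithm can then serve many context lengths at once, so it cannot favor the final token of each of them (Appendix C).

## 5 Relation to Reported Experiments

We report no new experiments. The ordering of positions in Corollary 4.4 agrees with the training experiments of Wu et al. (2025). Their contexts contain eight items, which is too few to test an asymptotic statement, so the agreement is qualitative.

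The corollary suggests a direct test. Train a model to copy the label at a fixed position while $N$ grows and the depth stays fixed. With ALiBi, success at the middle must be accompanied by polynomial growth of $K$, while success at either end need not be. With no PE, the same growth must also occur at the last position.

## 6 Conclusion

The mask and the positional encoding determine an envelope $\rho_j$. Weights can raise the influence of a position above this envelope by a factor $K^{\Theta(L)}$ and no more. This separates the biases that an architecture imposes from those left to training.

The results have three limitations. They concern i.i.d. contexts. The factor $K^{CL}$ exceeds $N$ for very deep models, so the theorems give scaling laws rather than numerical predictions for such models. Finally, we prove matching constructions only for influence under the causal mask. For the other two masks and for Theorem 4.5 we prove upper bounds only.

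---

## A Auxiliary Results

In Appendices A–D we assume $K\ge100$, which we can arrange by replacing $K$ with $K^7$. We also assume $L\le K$, since otherwise $K^L\ge2N$ and the bounds are trivial. Put

$$B=K^3,\qquad D=K^{C_0},\qquad\Gamma=4ND,\qquad p_\tau=D^{-C_1\tau},\qquad\varepsilon_\tau=\Gamma^{C_1\tau}2^{-D}.$$

The absolute constant $C_1$ is fixed in Lemma A.3. We will use only integers $1\le\tau\le C_2L$, with $C_2$ absolute. Neither constant depends on $C_0\ge5$. Since $\log\Gamma^{C_1\tau}=O(K^2+C_0K\log K)$, we can then choose $C_0$ so that

$$p_\tau\ge K^{-CL}\quad\text{and}\quad 2^{-D}\le\varepsilon_\tau\le N^{-3}\qquad(\tau\le C_2L).\tag{1}$$

We use three standard facts. The first two are in O'Donnell (2014, Sections 4.4 and 2.3).

- **Håstad's switching lemma.** Take a DNF of width at most $Q$. Leave each variable free independently with probability $\delta\le1/5$, and fix the others uniformly at random. The restricted function has decision-tree depth at least $k$ with probability at most $(5\delta Q)^k$.
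- **Poincaré inequality.** On a uniform Boolean cube, $\operatorname{Var}g\le\frac12\mathbb E\sum_a(g(\sigma)-g(\sigma^a))_+^2$. Here $\sigma^a$ is $\sigma$ with bit $a$ flipped.
- **Gumbel-max identity.** For independent standard Gumbel variables $G_k$, the maximizer of $s_k+G_k$ has law $\operatorname{softmax}(s)$.

Let $s,s'$ be score vectors with partition functions $Z,Z'$ and softmaxes $A,A'$. Put $\Xi=\sum_k(A_k+A_k')|s_k-s_k'|$. For $h_k,h_k'\in\mathbb B$,

$$|\log Z-\log Z'|\le\Xi,\qquad\|A-A'\|_1\le3\Xi,\qquad\Big\|\sum_kA_kh_k-\sum_kA_k'h_k'\Big\|\le\sum_kA_k\|h_k-h_k'\|+3\Xi.\tag{2}$$

The first inequality follows from convexity of $\log Z$. The second follows from $|A_k-A_k'|\le(A_k+A_k')|\log A_k-\log A_k'|$ and the first. The third follows from the second.

### A.1 Readers

Let $\sigma$ be uniform on $\{0,1\}^n$, where $n\le4N$. A *weight* is a function $w(\sigma,a)\ge0$ of $\sigma$ and a coordinate $a$. We write $\bar w=\min\{w,1\}$. A function $g$ on the cube has the weight $\partial g(\sigma,a)=\|g(\sigma)-g(\sigma^a)\|$.

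Let $\Lambda$ contain each coordinate independently with probability $p$, independently of $\sigma$. Its elements are called *live*. A *$p$-reader* is a randomized algorithm that is given $\Lambda$ and the bits outside $\Lambda$, and that queries live bits adaptively. Its computing power is unlimited. Write $\pi(\Lambda,\sigma,a)$ for the probability, over its coins, that it queries $a$.

A weight $w$ has *level $\tau$* if some $p_\tau$-reader with at most $D$ queries satisfies

$$\mathbb E\sum_{a\in\Lambda}\delta(\Lambda,\sigma,a)\le\varepsilon_\tau,\qquad\text{where }\ \delta=(\bar w/2-\pi)_+.\tag{3}$$

We call $\delta$ the *deficit*. Note that $\sum_a\pi\le D$ for every $\Lambda$ and $\sigma$.

**Lemma A.1.** *Let $M$ be a positive integer. Suppose that a $p$-reader with at most $Q$ queries has $\mathbb E\sum_{a\in\Lambda}(\bar w/M-\pi)_+\le\varepsilon$. For every $p'\le p/(2MQ)$, some $p'$-reader with at most $D$ queries has expected total deficit at most $M\varepsilon+n2^{-D}$.*

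*Proof.* With $M$ independent runs, the coordinate $a$ is queried with probability at least

$$1-e^{-M\pi}\ge1-e^{-\bar w}-M(\bar w/M-\pi)_+\ge\bar w/2-M(\bar w/M-\pi)_+ .$$

Given a live set $\Lambda'$ of density $p'$, use private coins to enlarge it to a set $\Lambda$ of density $p$. Conditionally on $\Lambda$, the set $\Lambda'$ keeps each element independently with probability $p'/p$. Simulate the $M$ runs on $\Lambda$, answering queries outside $\Lambda'$ from the known bits. Stop if more than $D$ queries fall in $\Lambda'$.

Given $\Lambda$, $\sigma$ and the coins of the runs, they query a fixed set of at most $MQ$ bits. So the probability of stopping is at most $(MQp'/p)^D\le2^{-D}$. Average over $\Lambda$ given $\Lambda'$, using convexity of $x\mapsto x_+$, and sum over $a$. ∎

**Lemma A.2.** *Let $s$ be real-valued, and suppose that $\partial s$ has level $\tau$. Some $p_\tau$-reader with at most $Q=24D^5$ queries outputs a number $\hat s$ such that $\mathbb P(|\hat s-s|>1)\le\Gamma^C\varepsilon_\tau$.*

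*Proof.* Let $\gamma=1/(6D^3)$, and run the reader of $\partial s$ independently $4D/\gamma$ times. Let $U$ be the set of live bits that were not queried. Given everything the algorithm has seen, including its coins, $\sigma_U$ is uniform. Output a median $\hat s$ of $s$ on this subcube.

Call the outcome *good* if the total deficit is at most $\gamma/4$ and every live $a$ with $\partial s(\sigma,a)\ge\gamma$ was queried. Under the first condition, each such $a$ has $\pi\ge\gamma/4$. Hence

$$\mathbb P(\text{bad})\le4\varepsilon_\tau/\gamma+ne^{-D}.$$

On a good outcome,

$$\sum_{a\in U}(\partial s)^2\le\gamma\sum_{a\in U}(2\pi+2\delta)\le3D\gamma=\frac1{2D^2}.$$

We now iterate the Poincaré inequality, as in Gromov and Milman (1983). Let $\mathbb P_U$ denote probability on the subcube. For $z\ge\hat s$, put $g=\min\{1,D(s-z)_+\}$. Then

$$\operatorname{Var}g\ge\mathbb P_U(g=0)\,\mathbb P_U(g=1)\ge\tfrac12\mathbb P_U(s>z+1/D).$$

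Moreover $(g(\sigma)-g(\sigma^a))_+$ vanishes unless $s(\sigma)>z$, and it is at most $\min\{1,D\,\partial s\}$. Therefore

$$\mathbb P_U(s>z+1/D)\le\tfrac12\mathbb P_U(s>z)+n\,\mathbb P_U(\text{bad}).$$

After $D$ steps, $\mathbb P_U(s>\hat s+1)\le2^{-D}+2n\,\mathbb P_U(\text{bad})$. The lower tail is symmetric. Average over the subcube. ∎

**Lemma A.3.** *For a sufficiently large absolute constant $C_1$, the following hold.*

*(a) If $w(\sigma,a)\le c_a$ and $\sum_ac_a\le D$, then $w$ has level $1$.*

*(b) If $w\le D\sum_kw_k$ for at most $D$ weights $w_k$ of level $\tau$, then $w$ has level $\tau+1$. In particular, level $\tau$ implies level $\tau+1$.*

*(c) Let $k$ range over at most $4N$ indices, and let $A=\operatorname{softmax}(s)$. If all $\partial s_k$ and $w_k$ have level $\tau$, then the weight*

$$w(\sigma,a)=\sum_k\big(A_k(\sigma)+A_k(\sigma^a)\big)\,\bar w_k(\sigma,a)$$

*has level $\tau+1$.*

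*Proof.* For (a), take $p=1$, query $a$ with probability $c_a/D$, and apply Lemma A.1 with $M=\lceil D\rceil$. For (b), run the reader of a uniformly chosen $w_k$, and apply Lemma A.1 with $M=\lceil2D^2\rceil$.

For (c), let $\Lambda$ have density $p_\tau$. Fix $\Lambda$, the bits outside it, the coins of the estimators $\hat s_k$ of Lemma A.2, and independent Gumbel variables $G_k$. Each $\hat s_k$ is now a decision tree of depth at most $Q$. Put

$$J(\sigma)=\arg\max_k\big(\hat s_k(\sigma)+G_k\big).$$

Sort the leaves of all these trees by decreasing value of $\hat s_k+G_k$. There are at most $2^{2Q}$ leaves, and the first one consistent with $\sigma$ determines $J$. For each $r$, the event that one of the first $r$ leaves is consistent with $\sigma$ is a DNF of width at most $Q$.

Form $\Lambda'$ by keeping each element of $\Lambda$ with probability $1/(10Q)$, and reveal the bits in $\Lambda\setminus\Lambda'$. By the switching lemma and a union bound, all these DNFs now have decision trees of depth at most $3Q$, except with probability $2^{-Q}$. When they do, binary search over $r$ computes $J$ with $O(Q^2)$ queries.

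The new reader receives $\Lambda'$ and generates $\Lambda$ privately, as in Lemma A.1. It stops if the switching step fails. Otherwise it computes $J$ and runs the reader of $w_J$ on $\Lambda$ with fresh coins.

Fix $\Lambda,\Lambda',\sigma$ and $a\in\Lambda'$. Let $\pi_k$ and $\delta_k$ be the query probability and the deficit of the reader of $w_k$ at $(\Lambda,\sigma,a)$. Suppose that the switching step succeeds.

- If $J(\sigma)\ne J(\sigma^a)$, the binary search must query $a$.
- If $J(\sigma)=J(\sigma^a)$, the last stage queries $a$ with probability $\pi_{J(\sigma)}$.

In both cases $a$ is queried with probability at least $\frac12(\pi_{J(\sigma)}+\pi_{J(\sigma^a)})$.

If all estimates at $\sigma$ are within $1$ of the true scores, the Gumbel-max identity gives $\mathbb P_G(J(\sigma)=k)\ge e^{-2}A_k(\sigma)$. The same holds at $\sigma^a$. So $a$ is queried with conditional probability at least

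$$\frac{w}{4e^2}-\sum_k\delta_k-\mathbb P(\text{an estimate fails at }\sigma)-\mathbb P(\text{an estimate fails at }\sigma^a)-\mathbb P(\text{switching fails}).$$

Since $\sigma^a$ is also uniform, the error terms have expected sum over $a$ at most $\Gamma^C\varepsilon_\tau$. Average over $\Lambda$ given $\Lambda'$, and apply Lemma A.1 with $M=30$. In total the density falls by a factor $D^{O(1)}$ and the error grows by a factor $\Gamma^{O(1)}$. This fixes $C_1$. ∎

### A.2 Networks on the cube

A *cube network* has at most $4N$ nodes, with fixed neighborhoods, and uses the layer update of Section 3.2. It must satisfy three conditions.

- Each initial state depends on at most one bit of $\sigma$.
- Each score has the form $S_{ik}(h_i,h_k,\sigma)$. It is bounded by $2B$ in absolute value and is $K$-Lipschitz in each state.
- With the states held fixed, flipping bit $a$ changes $S_{ik}$ by at most a constant $c_a^{ik}$, where $\sum_ac_a^{ik}\le4B$.

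**Lemma A.4.** *In a cube network of depth $L$, all the weights $\partial h_i^t$, $\partial s_{ik}$ and $\partial\log Z_i$ have level $O(L)$.*

*Proof.* The weights $\partial h_i^0$ and $c_a^{ik}$ have level $1$ by Lemma A.3(a). Suppose that all $\partial h_i^t$ have level $\tau$. Since

$$\partial s_{ik}\le K\partial h_i^t+K\partial h_k^t+c_a^{ik},$$

these weights have level $\tau+1$ by (b).

We have $\partial s_{ik}\le4B\,\overline{\partial s_{ik}}$ and $\partial h_k^t\le2\,\overline{\partial h_k^t}$. Apply (2) to the scores at $\sigma$ and at $\sigma^a$. By (c) and (b), the weights $\Xi$ and $\sum_kA_{ik}\partial h_k^t$ have level $\tau+O(1)$. Hence so do $\partial\log Z_i$ and $\partial o_i$. Finally, A2 and (b) show that $\partial h_i^{t+1}$ has level $\tau+O(1)$. ∎

## B Proof of Theorem 4.2: Distance to Both Ends

### B.1 Slots and buffers

We place tokens in a fixed sequence of *slots*. Some slots are permanent, and the others are present or absent according to $\sigma$. The input of the transformer is the sequence of present tokens.

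There are two kinds of bits. A *content bit* chooses between two tokens stored in one slot. A *shift bit* $b$ has an integer length $\ell_b\ge1$. Put

$$T=\sum_b\ell_b,\qquad Y=\sum_b\ell_b\sigma_b.$$

A *buffer* contains, for each $b$ in turn, a block of $\ell_b$ optional slots followed by a block of $\ell_b$ permanent slots. In a *left buffer*, the optional block is present when $\sigma_b=1$. In a *right buffer*, it is present when $\sigma_b=0$. These buffers contain $T+Y$ and $2T-Y$ present slots, respectively.

Give each slot a fixed neighborhood that contains the slot itself, such that the neighborhoods restrict to the mask on the present slots. For the causal mask, a slot sees itself and all earlier slots. For $k<i$, let $r_{ik}$ be one plus the number of present slots strictly between $k$ and $i$. Let $r_{ii}=0$.

The *slot network* computes a state for every slot, present or not, using the scores

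$$S(h_i,h_k,r_{ik})-\begin{cases}B&\text{if }k\ne i\text{ and }k\text{ is absent},\\ \min\{\varphi(r_{ik}),B\}&\text{otherwise}.\end{cases}$$

With no PE, the distances are not needed and $\varphi=0$.

**Lemma B.1.** *Suppose that there are at most $4N$ slots. Suppose also that either there is no PE, or the mask is causal, there is at most one buffer of each kind, and $T\le1/\theta$. Then the slot network is a cube network. On present slots, its states are within $N^{-3}$ of the transformer's states.*

*Proof.* For the first claim, only the bound on $\sum_ac_a^{ik}$ needs an argument. The bit that controls the presence of $k$ changes the penalty by at most $B$. With no PE there is no other contribution.

Otherwise, bit $b$ changes $r_{ik}$ by at most $\ell_b$. So the term $S$ contributes at most $K\theta T\le K$ in total. Let $\nu$ be the number of permanent slots strictly between $k$ and $i$. Consider the optional blocks that meet this interval. Each of them, except the last, is followed by a permanent block of equal length inside the interval. So these blocks have total length at most $\nu$.

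By concavity, $\min\{\varphi,B\}$ has slope at most $B/\nu$ beyond $\nu$, and $r_{ik}>\nu$ always. These blocks therefore contribute at most $B$ in total. The bit of the last block contributes at most $B$ more. Hence $\sum_ac_a^{ik}\le3B+K\le4B$.

For the second claim, compare an attention row of the two networks at equal states. Every unnormalized entry on which they differ is at most $e^{K-B}$ in both. Both partition functions are at least $e^{-K}$, because of the diagonal entry. So the rows differ by at most $8Ne^{2K-B}$ in $\ell_1$. By (2) and A1–A2, the largest state error $E_t$ on present slots satisfies

$$E_0=0,\qquad E_{t+1}\le K^4(E_t+Ne^{2K-B}).$$

Since $L,\log N\le K$ and $B=K^3$, we get $E_t\le N^{-3}$ for all $t\le L$. ∎

### B.2 Hiding a position

Fix $\tau=C_2L$, $p=p_\tau$ and $u=\lceil4D/p\rceil$. These numbers do not depend on the arrangement of the slots.

Given a scale $R\le N$, let $\kappa$ be the largest integer with $u(2^\kappa-1)\le R/10$. Take $u$ shift bits of each of the lengths $1,2,4,\dots,2^{\kappa-1}$. Then

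$$T\le R/10,\qquad2^{-\kappa}\le20u/R.$$

If $\kappa=0$, then $R\le K^{CL}$, and the bound $I_j\le K^{CL}/R$ holds trivially after enlarging $C$. So we assume $\kappa\ge1$. Take also $T+1$ content bits $a_0,\dots,a_T$.

**Lemma B.2.** *Every weight $w$ of level $\tau$ satisfies $\mathbb E\,\bar w(\sigma,a_{T-Y})\le K^{CL}/R$.*

*Proof.* The live set is independent of $\sigma$. So (3) gives

$$p\,\mathbb E\,\bar w(\sigma,a_{T-Y})\le2\,\mathbb P(\text{the reader queries }a_{T-Y})+2\varepsilon_\tau.$$

By the Chernoff bound, every length has more than $D$ live shift bits, except with probability $\kappa2^{-D}$. In that case the reader leaves a live bit of every length unqueried.

Condition on its coins and on everything it has seen. Choose one unqueried live bit of each length, and condition also on all other bits. Now $Y$ is uniform on $2^\kappa$ consecutive integers, while the set of at most $D$ queried bits is fixed. So the probability above is at most $D2^{-\kappa}+\kappa2^{-D}$. Conclude with (1). ∎

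### B.3 The bound

Take $R=\min\{j,N-j,1/\theta\}$. Arrange the slots in this order:

1. $j-2T-1$ permanent slots, the first of which holds $x_1$;
2. a left buffer;
3. permanent slots $c_0,\dots,c_T$, where $c_y$ has the content bit $a_y$;
4. a right buffer;
5. $N-j-2T$ permanent slots, the last of which holds $x_N$.

Draw all other stored tokens independently from $\mu$. For every $\sigma$, exactly $N$ slots are present, and $c_y$ is at position $j-T+Y+y$. So for each fixed $\sigma$, the inputs before and after flipping $a_{T-Y}$ have the joint law of $(X,X^{(j)})$.

Let $h$ be the final state of the last slot. By Lemma B.1,

$$I_j\le2\,\mathbb E\,\overline{\partial h}(\sigma,a_{T-Y})+2N^{-3}.$$

Condition on the stored tokens, and apply Lemmas A.4 and B.2. This gives

$$I_j\le K^{CL}\Big(\frac1j+\theta+\frac1{N-j}\Big).\tag{4}$$

## C Proofs of Theorems 4.1 and 4.2

### C.1 Removing the right end

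We now prove that

$$I_j\le K^{CL}\Big(\frac1j+\theta+m\Big).\tag{5}$$

Together with (4), this is Theorem 4.2.

Take $R=\min\{j,1/\theta,1/m\}$ in Section B.2, and put $g=N-j$. Use $j-2T-1$ permanent slots, then a left buffer, then permanent slots $c_0,\dots,c_{T+g-1}$. The first slot holds $x_1$. The slots $c_0,\dots,c_T$ have content bits, and all other stored tokens are drawn as before.

For each $0\le y\le T$, add a *query node* $q_y$ that holds $x_N$. It behaves as a permanent slot placed immediately after $c_{y+g-1}$, but no other node sees it or counts it in a distance. The proof of Lemma B.1 applies to each query node together with the slots that it sees.

When $y=T-Y$, the slot $c_y$ is at position $j$ and $q_y$ is at position $N$. Therefore

$$I_j\le\mathbb E\,\partial h^L_{q_{T-Y}}(\sigma,a_{T-Y})+2N^{-3}.\tag{6}$$

Lemma B.2 does not yet apply, because the output node depends on $Y$. We will dominate all query nodes by a single weight. For a given layer and head, write $A_{yk}$ for the attention from $q_y$ to slot $k$, and set it to zero if $q_y$ does not see $k$.

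**Lemma C.1 (maximal inequality).** *For every $\sigma$, layer and head, $\sum_k\max_yA_{yk}\le K^{CL}$.*

*Proof.* Fix $\sigma$. Let $e_y^t=\|h_{q_y}^t-h_{q_{y-1}}^t\|$ and $V_t=\sum_{y=1}^Te_y^t$, so that $V_0=0$.

Fix a head of layer $t$. Compare its attention rows $A_{y-1}$ and $A_y$, identifying their two diagonal entries. The row $A_y$ has one new slot. The states of the other slots are unchanged, and their distances grow by one. Hence each old score, including the diagonal one, changes by at most

$$\eta_y=2Ke_y^t+K\theta+m.$$

By the choice of $R$, we have $\sum_y\eta_y\le2KV_t+K+1$.

Let $\alpha_y$ be the attention paid to the new slot. Then $(1-\alpha_y)Z_y\ge e^{-\eta_y}Z_{y-1}$, so

$$\alpha_y\le-\log(1-\alpha_y)\le\eta_y+\log Z_y-\log Z_{y-1}.$$

This telescopes. Since $e^{-K}\le Z_y\le4Ne^K$, we obtain $\sum_y\alpha_y\le\sum_y\eta_y+2K+\log(4N)$.

Deleting the new entry and renormalizing changes $A_y$ by $2\alpha_y$ in $\ell_1$. By (2), the resulting row is within $6\eta_y$ of $A_{y-1}$. Hence

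$$\Delta_t:=\sum_y\|A_y-A_{y-1}\|_1\le16K(V_t+1).$$

The output of this head has total variation in $y$ at most $\Delta_t+V_t$. By A2, $V_{t+1}\le K^4(V_t+1)$. So $V_t$ and $\Delta_t$ are at most $K^{CL}$. Finally, $\sum_k\max_yA_{yk}\le1+\Delta_t$. ∎

For each layer, head and slot $k$, define

$$z_k=\frac1K\log\sum_{y:\ q_y\text{ sees }k}A_{yk}^K,\qquad A^*=\operatorname{softmax}(z).$$

The sum is nonempty because $q_T$ sees every slot. Since $(T+1)^{1/K}\le e$, the number $e^{z_k}$ lies between $\max_yA_{yk}$ and $e\max_yA_{yk}$. Lemma C.1 gives

$$A_{yk}\le A_k^*\sum_le^{z_l}\le K^{CL}A_k^*\qquad\text{for all }y,k,\sigma.\tag{7}$$

The functions $K\log A_{yk}=K(s_{yk}-\log Z_y)$ are bounded by $D/2$ in absolute value. Their weights have level $O(L)$ by Lemmas A.4 and A.3(b). For each $k$, the function $Kz_k$ is the log-partition function of these scores, indexed by $y$. By (2) and Lemma A.3(b,c), the weight $\partial z_k$ has level $O(L)$. Applying the same two rules again shows that

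$$w^*(\sigma,a)=\sum_{t<L}\ \sum_{\text{heads}}\ \sum_k\big(A_k^*(\sigma)+A_k^*(\sigma^a)\big)\,\overline{\partial h_k^t}(\sigma,a)$$

has level $O(L)$. We fix $C_2$ so that this level and those of Lemma A.4 are at most $C_2L$.

Let $a$ be a content bit. It affects the scores only through the states. By (2) and A1–A2,

$$\partial h_{q_y}^{t+1}\le K^4\Big(\partial h_{q_y}^t+\sum_{\text{heads}}\ \sum_{\text{slots }k}\big(A_{yk}(\sigma)+A_{yk}(\sigma^a)\big)\,\partial h_k^t\Big),\qquad\partial h^0_{q_y}=0.$$

Iterate this inequality and use (7). We get $\partial h_{q_y}^L\le K^{CL}w^*$ for every $y$. The left side is at most $2$, so it is also at most $K^{CL}\bar w^*$. Now (6) and Lemma B.2 prove (5). ∎

### C.2 Proof of Theorem 4.1

**Causal mask.** This is (5) with $\theta=m=0$.

**Prefix mask.** For $j>P$, repeat Section C.1 with $R=j-P$. The first $j-2T-1\ge P$ slots are permanent, so the prefix is a fixed set of slots. Let these slots see one another. The rest of the argument is unchanged.

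For $j\le P$, use one permanent slot per position, and give each of the positions $2,\dots,P$ a content bit. Let $h$ be the output. By Lemma A.4 and (3),

$$p\,\mathbb E\sum_a\overline{\partial h}(\sigma,a)\le2D+2\varepsilon_\tau.$$

Hence $\sum_{j=2}^PI_j\le K^{CL}$. The output is invariant under permutations of $x_2,\dots,x_P$, so these influences are equal.

**Sliding-window mask.** Let $R=\operatorname{dist}(j,\{1,N\}+W\mathbb Z)$, so that $R\le W/2$. The claim is trivial if $R=0$. Otherwise use Section B.2 at scale $R$.

The construction of Section B.3 replaces the positions $j-2T,\dots,j+2T$ by two buffers and the slots $c_0,\dots,c_T$. Make this replacement at every translate of the interval by a multiple of $W$. Use the same shift bits in all translates and independent tokens in all slots. Use content bits only in the original interval. The translates are disjoint and avoid $1$ and $N$. Keep the slots from position $1$ to position $N$.

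For every $\sigma$, the pattern of present slots has period $W+T$, and each period contains exactly $W$ present slots. So the window of a present slot $i$ consists exactly of the present slots in $[i-W-T,\,i]$. These intervals are fixed neighborhoods, as Lemma B.1 requires. The argument of Section B.3 gives $I_j\le K^{CL}/R$. ∎

## D Proof of Theorem 4.5

Let $R=\min\{j,N-j,1/\theta\}$. We may assume $R\ge40$. Choose an even $T\in[R/20,R/10]$, and take $T$ shift bits of length one.

Use $j-1-3T/2$ permanent slots, a left buffer, the needle, a right buffer, and $N-j-3T/2$ permanent slots. The first and last slots hold $x_1$ and $x_N$, and the remaining tokens are drawn from $\mu$. Exactly $N$ slots are present, and the needle is at position $j+Y-T/2$.

Let $h$ be the output of the slot network, and let $\mathcal E$ be the event $Y=T/2$. On $\mathcal E$, flipping any of the $T/2$ zero bits moves the needle from $j$ to $j+1$. Average over the tokens and use Lemma B.1, and then use Lemma A.4 and (3). This gives

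$$\frac T2\,\mathbb P(\mathcal E)\Big(|\operatorname{acc}(j+1)-\operatorname{acc}(j)|-2KN^{-3}\Big)\le2K\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_a\overline{\partial h}\Big]\le\frac{4K}{p}\big(D\,\mathbb P(\mathcal E)+\varepsilon_\tau\big).$$

Since $\mathbb P(\mathcal E)\ge1/(T+1)$, the theorem follows from (1). ∎

## E Proofs of Theorem 4.3 and Corollary 4.4

Let $\beta=3\log N$ and $M=\lfloor K^{c_0}\rfloor$, for a small absolute constant $c_0$. Both constructions use $O(\log N)$ heads and $O(\log N)$ bounded state coordinates. After the states are rescaled into $\mathbb B$, all score bounds and Lipschitz constants are at most $(M\log N)^{O(1)}$. The local maps extend to their full domains by Kirszbraun's theorem, followed by projection onto $\mathbb B$.

So A1–A2 and the conditions of Section 3.3 hold if $c_0$ is small and $K\ge(\log N)^C$. By enlarging $C$, we may also assume that $M$ exceeds any given constant multiple of $\log N$.

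In both constructions the output is $f=\sum_iA_iy_i$, where $A$ is the last attention row and the special tokens have label $0$. The row $A$ does not depend on the labels. The readout is $\psi=(1+f)/2$, so the prediction is correct with conditional probability at least $A_j$.

### E.1 Counting from the start

In the first layer, one head gives the score $\log(j-1)$ to the start token and $0$ to all others. Token $i$ then gives the start token the weight $\omega_i=(j-1)/(i+j-2)$, and

$$\big|\omega_i-\tfrac12\big|=\frac{|i-j|}{2(i+j-2)}\ge\frac16\min\Big\{1,\frac{|i-j|}j\Big\}.$$

For each $0\le k\le\lceil\log_2N\rceil$, another head adds $\sin(2^{-k}\theta(i-j))$ to the score of the start token. This is a rotary score, because the start token is at distance $i-1$. Call the resulting weight $\omega_{i,k}$, and compute

$$v_i=\big|\omega_i-\tfrac12\big|+\sum_k|\omega_{i,k}-\omega_i|.$$

Then $v_j=0$. If $|\omega_i-\frac12|\le\frac14$, the logit of $\omega_i$ is bounded, so $|\omega_{i,k}-\omega_i|\ge c\,|\sin(2^{-k}\theta(i-j))|$. For some $k$, the angle $2^{-k}\theta|i-j|$ lies between $\min\{\frac12,\theta|i-j|\}$ and $1$. In all cases, therefore,

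$$v_i\ge c\min\{1,\ |i-j|(1/j+\theta)\}.$$

The next $L-2$ layers each apply $v\mapsto\min\{1,Mv\}$. Afterwards $v_j=0$ and

$$v_i\ge\min\{1,\lambda|i-j|\},\qquad\text{where }\lambda=cM^{L-2}(1/j+\theta).$$

The last layer gives token $i$ the score $-\beta v_i$. At most $2/\lambda$ positions other than $j$ have $v_i<1$, and none do if $\lambda\ge1$. The remaining positions have total weight at most $N^{-2}A_j$. Hence $I_j=A_j\ge c\min\{1,\lambda\}$. If $\lambda\ge1$, then $A_j\ge0.99$, and the model reads position $j$.

### E.2 Counting from the end

A token does not know its distance to the end of the prompt. Instead, the tokens and the query will measure their distances from a common random marker.

Let $m>0$ and $R=\lceil\beta\max\{N-j,1/m\}\rceil$. Assume that $j\ge402R$; the other case is treated in Section E.3. The embedding *flags* a token if its key is at most $1/(100R)$. Put

$$\Phi_i=\sum_{\text{flagged }k\le i}e^{-(i-k)/R},\qquad Z_\infty=\frac1{1-e^{-1/R}}\le R+1.$$

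Let $\mathcal E$ be the event that three conditions hold:

- no position in $[j-R,N]$ is flagged;
- some position in $[j-401R,\,j-R)$ is flagged;
- $\Phi_j\le1$.

Each condition fails with probability at most $0.02$, the last by Markov's inequality. So $\mathbb P(\mathcal E)\ge0.94$. On $\mathcal E$, for $j-R\le i\le N$,

$$\Phi_i=\Phi_je^{-(i-j)/R}\in[e^{-402},e].$$

The first layer has one head, with slope $1/R\le m$. It adds $\log Z_\infty$ to the scores of the start token and of all flagged tokens. Its partition function at $i$ is exactly $Z_\infty+(Z_\infty-1)\Phi_i$. So the attention it pays to flagged tokens is

$$\frac{\Phi_i}{1+(1-1/Z_\infty)\Phi_i}.$$

Let $\chi_i$ be $-\log\Phi_i$ clipped to $[-1,402]$. It is a function of this attention mass with an absolute Lipschitz constant. On $\mathcal E$, we have $\chi_i=\chi_j+(i-j)/R$ for $j-R\le i\le N$.

Let $\nu=\min\{L-2,\lceil\log_2R\rceil\}$. The layers before the last compute and store the unit complex numbers

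$$\zeta_{i,k}=\exp(\mathrm iM^k\chi_i),\qquad0\le k\le\nu.$$

The first layer computes $\zeta_{i,0}$. Each further number takes one layer, using the map $\zeta\mapsto\zeta^M$, which is $M$-Lipschitz on the unit disc.

In the last layer, the query gives token $i$ the score

$$-4\beta M^2\sum_{k=0}^\nu\Big|\zeta_{i,k}-\zeta_{N,k}\,e^{-\mathrm iM^k(N-j)/R}\Big|^2-\frac\beta R(N-i).$$

Up to an additive constant, this is a dot product with a linear decay of slope $\beta/R\le m$. On $\mathcal E$, its first term vanishes at $i=j$. Put $\lambda=M^\nu/R$, and compare each other position with $j$.

- If $i<j-R$, the decay alone gives $A_i\le e^{-\beta}A_j$.
- Suppose $i\ge j-R$ and $|i-j|\ge1/\lambda$. Then some angle $M^k|i-j|/R$ lies in $[1/M,1]$, so the first term is at most $-2\beta$. The decay favors $i$ over $j$ by at most $\beta(N-j)/R\le1$. Again $A_i\le e^{-\beta}A_j$.
- At most $2/\lambda$ other positions remain, and none remain if $\lambda\ge1$. Each has $A_i\le eA_j$.

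Thus, on $\mathcal E$, we have $A_j\ge c\min\{1,\lambda\}$, and $A_j\ge0.99$ if $\lambda\ge1$.

A redrawn token is unflagged with probability at least $0.99$. On $\mathcal E$, it then leaves the attention row unchanged. Hence $I_j\ge c\min\{1,\lambda\}$. If $\lambda\ge1$, the accuracy is at least $0.94\cdot0.99>0.9$.

### E.3 Completing the proofs

*Proof of Theorem 4.3.* Use Section E.1 if $1/j+\theta\ge\rho_j/2$. Otherwise $\min\{m,1/(N-j)\}\ge\rho_j/2$, so the scale of Section E.2 satisfies $1/R\ge c\rho_j/\log N$. If $j<402R$, then $1/j\ge c\rho_j/\log N$, and we again use Section E.1. If $j\ge402R$, we use Section E.2.

In every case,

$$\lambda\ge\min\{1,\ cM^{L-2}\rho_j/\log N\}\ge\min\{1,\ M^{L-3}\rho_j\}\ge\min\{1,\ K^{cL}\rho_j\},$$

because $L\ge4$. ∎

*Proof of Corollary 4.4.* Theorem 4.3 gives the upper bound on the depth. For the lower bound, the prediction made from $X^{(j)}$ is independent of $y_j$, so it is correct with probability $1/2$. The prediction made from $X$ is therefore correct with probability at most $1/2+KI_j$. By Theorem 4.2, reading position $j$ requires $K^{CL+1}\rho_j\ge0.4$. Together with $L\ge1$, this gives the claim. ∎
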